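# Shot allocation with an accuracy-independent number of iterations in variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum algorithms (VQAs) are paid for in iterations and in shots. Gu, Lowe, Dub, Coles and Arrasmith proved that an idealized form of their gCANS optimizer reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number. We show that, for the circuits to which their gradient estimator applies, the number of iterations need not grow with the accuracy at all. Our optimizer, pCANS, uses $O(\kappa^{1/3})$ iterations in expectation for every $\epsilon$, with $\kappa$ computed from their bound on the Lipschitz constant. Its worst-case shot count is optimal up to a constant. For $d$ parameters and a strongly convex region of radius $R$, it also uses at most $O((dR^2)^{1/3}\log(2+\kappa))$ iterations. For $R\le1$ we prove that this is optimal up to logarithmic factors among black-box optimizers taking polynomially many shots.

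## I. Introduction

A VQA tunes the parameters of a quantum circuit to minimize a cost that can only be estimated from measurements. The optimizer repeatedly sends a job to the device, reads the outcomes, and chooses the next job. Run time and price depend both on the number of these iterations and on the total number of shots.

Gu et al. [1] addressed both costs with the gCANS rule for distributing shots among gradient components. Their main theorem states that, on a smooth and strongly convex cost, the expected error decays geometrically with the number of iterations. The rule in that theorem uses the exact gradient norm and variances. Because a circuit's cost is periodic, the theorem is meant to describe a convex region of the landscape.

Acceleration, cutting planes and Newton steps can all improve this rate. With each of them, however, the iteration count still diverges as $\epsilon\to0$.

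In this work we remove the divergence and determine the number of iterations that remains. Our method, patch-Coupled Adaptive Number of Shots (pCANS), shifts a random subset of the parameters in each shot. One outcome then gives an unbiased gradient at every point of a patch of parameter space. The optimizer is arranged to visit few patches. It needs no gradient norms or variances, and it has guarantees without strong convexity.

We first review the setting and earlier work. We then describe pCANS and state the upper and lower bounds. Proofs are in the appendices.

## II. Background

### A. Cost Functions and Shots

We use the circuits of [1, Sec. II A]. The cost is
$$f(\theta)=\langle0|U^\dagger(\theta)\hat AU(\theta)|0\rangle,\qquad\theta\in\mathbb R^d .$$
Each $\theta_j$ enters through one rotation $e^{-\mathrm i\theta_jP_j/2}$ with $P_j$ a Pauli operator, and all other gates are fixed. As a function of any one $\theta_j$, the cost is therefore a linear combination of $1$, $\cos\theta_j$ and $\sin\theta_j$.

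Expand $\hat A=\sum_lc_l\hat P_l$ in Pauli operators and put $B=\sum_l|c_l|$. Weighted random sampling measures $\hat P_l$ with probability $|c_l|/B$. A shot at $\theta$ thus yields $Y\in\{-B,B\}$ with mean $f(\theta)$.

The bound given in [1] for the Lipschitz constant of the gradient is $L=dB$. For a strong convexity constant $\mu$ we accordingly write $\kappa=dB/\mu$.

### B. Counting Iterations

An *iteration* is a batch of shots, all specified before any of their outcomes is read. One gCANS update is one iteration. We write $K$ for the number of iterations and $N$ for the number of shots, including any that are discarded. As in [1], classical processing is not charged.

### C. Shot Adaptive and Few-Round Methods

Adaptive shot counts were introduced for VQAs in [2], and stochastic gradient descent for VQAs was analyzed in [3, 4]. The direct comparisons are as follows.

| Method | Iterations | Shots |
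|---|---|---|
| Idealized gCANS [1] | $O(\kappa\log(B/\epsilon))$ | not bounded in [1] |
| Accelerated method [5] with mini-batches | $O(\sqrt\kappa\log(B/\epsilon))$ | $O(d^2B^2/(\mu\epsilon))$ |
| pCANS | $O(\kappa^{1/3})$ | $O(d^2B^2/(\mu\epsilon))$ |

Stochastic cutting planes [6] need a number of iterations of order $d$, times logarithmic factors that include $\log(1/\epsilon)$. Subsampled Newton methods [7] converge superlinearly near a minimum. For general smooth and strongly convex functions, no fixed number of batches attains the optimal sample rate [8]. An accuracy-independent bound must therefore use more than the hypotheses of the theorem in [1].

The closest classical work is that of Carmon et al. They showed that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ suffice to minimize a convex function [9]. They later implemented such minimizations by reweighting samples of a Gaussian smoothing [10]. Smoothing causes bias, so the radius there shrinks with $\epsilon$. We take from these papers the plan of combining reweighting with acceleration over balls.

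On the quantum side, three-point interpolation of a rotation is used in [11, 12]. The whole landscape can be reconstructed at a cost exponential in $d$ [13], and approximate local surrogates are built in [14, 15]. We use an unbiased local surrogate whose radius does not depend on $\epsilon$.

The contributions here are the accuracy-independent iteration bound at optimal shot cost, and a matching lower bound realized by circuits.

## III. pCANS Shot Allocation Rule

Fix a center $c\in\mathbb R^d$. For each shot, draw $\nu_1,\dots,\nu_d\in\{0,\pm1\}$ independently with probabilities
$$p_0=\frac d{d+1},\qquad p_{\pm1}=\frac1{2(d+1)} .$$
Run the circuit at $c+\frac\pi2\nu$ and record $(\nu,Y)$. Define
$$\ell_0(t)=\cos t,\qquad\ell_{\pm1}(t)=\frac{1-\cos t\pm\sin t}2,$$
$$g(\theta)=Y\,\nabla_\theta\prod_{j=1}^d\frac{\ell_{\nu_j}(\theta_j-c_j)}{p_{\nu_j}}.\tag{1}$$

**Lemma 1.** *Let $r=d^{-1/2}$ and $G=\mathrm e\,dB$. Then $\mathbb E[g(\theta)]=\nabla f(\theta)$ for all $\theta$, and $\mathbb E\|g(\theta)\|^2\le G^2$ whenever $\|\theta-c\|\le r$.*

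The proof is in Appendix A. The point $\theta$ may be chosen after the shot has been taken, provided the choice does not use that shot.

The shifts can be set by the control electronics in each shot. They can also be built into one fixed circuit per Pauli term. To do so, give each parameter two ancillas in the state $\sqrt{p_0}|00\rangle+\sqrt{p_1}(|01\rangle+|10\rangle)$. Let the ancillas control extra rotations by $\pm\pi/2$, and measure them to obtain $\nu$.

Let $\Pi$ be the Euclidean projection onto a convex region $\Omega$. The optimizer runs in stages, and each stage is divided into *legs*.

> **Algorithm 1: one stage of pCANS**
>
> **Input:** a point $x\in\Omega$, positive integers $k,m,n$, a weight $w\ge0$, a learning rate $\eta$, and a radius $\rho$.
>
> Set $u\leftarrow x$. Until $n$ steps have been made, run the following leg.
>
> 1. Set $z\leftarrow u$, $S\leftarrow0$, $h\leftarrow0$.
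> 2. Repeat the step below until $h=m$, or the stage has made $n$ steps, or $\|z-u\|>\rho$. The last event is called an *exit*.
>    - Put $y\leftarrow(1-1/k)x+z/k$ and compute $g(y)$ from one unused shot.
>    - Put $S\leftarrow S+z$, $h\leftarrow h+1$, and $z\leftarrow\Pi(z-\eta g(y))$.
> 3. Set $x\leftarrow(wx+S)/(w+h)$, $w\leftarrow w+h$, and $u\leftarrow(u+z)/2$.
>
> **Output:** $x$.

We call the points $y$ *queries*. Querying between the iterate and a running average follows [16–18], and it makes the queries move $k$ times more slowly than $z$. The midpoint update of $u$ is that of Lookahead [19]. Here it serves to limit the number of exits. Each step costs $O(d)$ arithmetic operations and one projection.

The schedule uses the constants $R$ and $\mu$ of Section IV. Start at $\theta_0$ and run stages $j=0,\dots,J-1$, where $J=\lceil\log_2(2B/\epsilon)\rceil$. Each stage starts from the preceding output and uses
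$$\epsilon_j=2^{1-j}B,\qquad R_j^2=\min\{4R^2,\,2\epsilon_j/\mu\},\qquad k_j=\lceil(dR_j^2)^{1/3}\rceil,$$
$$m_j=\left\lceil\frac{6R_j^2G^2}{k_j\epsilon_j^2}\right\rceil,\qquad n_j=3k_jm_j,\qquad w_j=k_jm_j,\qquad\eta_j=\frac{6R_j^2}{n_j\epsilon_j}.\tag{2}$$
Division by $\mu=0$ gives $+\infty$. Shots are allocated in two ways.

- **Early stages** ($R_j>r$). Take $\rho_j=k_jr$. Each leg begins with one iteration of $m_j$ shots, centered at its first query. Leftover shots are discarded.
- **Late stages** ($R_j\le r$). Let $j_0$ be the first of these, and take $\rho_j=2^{-(j-j_0)/4}r/40$. All late stages share one pool of shots. At the first late query, and whenever a query lies farther than $r$ from the pool's center, replace the pool. The new pool is one iteration of $\sum_{j\ge j_0}n_j$ shots centered at that query.

In both cases, every query is within distance $r$ of the center of the shot that serves it.

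## IV. Convergence Analysis

We make the following assumptions.

1. The cost and the shots are as in Section II A. Shots are independent given their parameter settings.
2. We know a closed convex set $\Omega$ that contains $\theta_0$ and lies within distance $R$ of it.
3. The cost is convex on $\Omega$. Its minimum over $\Omega$ is $f^*=f(\theta^*)$.
4. For a known $\mu\ge0$, we have $f(\theta)-f^*\ge\frac\mu2\|\theta-\theta^*\|^2$ on $\Omega$.

Strong convexity on $\Omega$ implies Assumptions 3 and 4, and Assumption 4 is empty when $\mu=0$. We take $R\ge d^{-1/2}$ and $\mu\le dB$. Enlarging $R$ or decreasing $\mu$ preserves the assumptions. Below, $C$ denotes an absolute constant.

**Theorem 1 (accuracy-independent convergence).** *Let $0<\epsilon\le B$. Under Assumptions 1–4, pCANS returns $\hat\theta\in\Omega$ with $\mathbb E[f(\hat\theta)]-f^*\le\epsilon$, and*
$$\mathbb E[K]\le C(dR^2)^{1/3}\log\!\Big(2+\frac B{\epsilon+\mu R^2}\Big),\qquad\mathbb E[N]\le Cd^2B^2\min\Big\{\frac{R^2}{\epsilon^2},\frac1{\mu\epsilon}\Big\}.$$
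*If $\mu>0$, then also $\mathbb E[K]\le C\kappa^{1/3}$. If $\mu=0$, a single stage with different parameters attains the same error and shot bounds with $\mathbb E[K]\le CdR^2$.*

Convexity alone thus gives geometric convergence, at a rate that involves no condition number. For $\mu>0$, the iteration bound stops growing once $\epsilon$ falls below $\mu R^2$.

The gCANS rule also exploits the standard deviations $\sigma_i$ of the single-shot parameter-shift estimators. At high accuracy, two more iterations recover this benefit.

**Corollary 1.** *Suppose also that $\mu>0$, that $\theta^*$ is interior to $\Omega$, and that every $\sigma_i=\sigma_i(\theta^*)$ is positive. Put $H=\nabla^2f(\theta^*)$. For a fixed circuit and $n\to\infty$, a method with $\mathbb E[K]\le C\kappa^{1/3}$ and $\mathbb E[N]=n+o(n)$ makes $n(f(\hat\theta)-f^*)$ converge in law to a variable of mean*
$$\frac12\Big(\sum_i\sigma_i\sqrt{(H^{-1})_{ii}}\Big)^2\le\frac{(\sum_i\sigma_i)^2}{2\mu}.$$

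For the lower bounds, a *black-box optimizer* is one that learns about the circuit only through shots and returns a point of $\Omega$. It may be randomized. Every shot may use a different parameter vector, anywhere in $\mathbb R^d$.

**Theorem 2 (optimality).** *Let $B=1$, and let $\Omega$ be the ball of radius $R$ about $0$.*

*(a) Fix $A>0$ and let $d$ be sufficiently large. Suppose $R\le1$ and $1\le K\le(dR^2)^{1/3}/\log^4d$. For every black-box optimizer using $K$ iterations and at most $d^A$ shots, there is a circuit on which $f(\hat\theta)-f^*>d^{-4}$ with probability at least $0.9$. Its cost is $d^{-4}$-strongly convex on $\Omega$, with an interior minimizer.*

*(b) Suppose $0<\mu\le1/4$, $R\le1/4$ and $0<\epsilon\le\mu R^2/6$. If a black-box optimizer has expected error at most $\epsilon$ on every circuit whose cost is $\mu$-strongly convex on $\Omega$, then $\mathbb E[N]\ge d^2/(2500\mu\epsilon)$ on one such circuit.*

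To compare the theorems, run pCANS with $\mu=d^{-4}$ and $\epsilon=d^{-4}/10$. Stop it if either cost would exceed ten times its bound in Theorem 1. By Markov's inequality, it reaches error $d^{-4}$ with probability at least $0.7$. It uses $O(d^{10})$ shots and $O((dR^2)^{1/3}\log d)$ iterations. Hence, for $d^{-1/2}\le R\le1$, the optimal iteration count is $(dR^2)^{1/3}$ up to powers of $\log d$.

## V. Discussion

For parameter-shift circuits, additional accuracy can be bought with shots alone. Iterations are needed only to cross the convex region, and Theorems 1 and 2 determine how many when $R\le1$.

The results have the following limits.

1. They use the trigonometric form of the cost, so they do not cover arbitrary smooth functions. They also require a known convex region.
2. Fewer iterations mean fewer distinct circuits only if the device supports per-shot randomization or the ancilla construction. Hardware noise is not modeled.
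3. If the true Lipschitz constant is far below $dB$, accelerated gradient descent may use fewer iterations at moderate accuracy.
4. The lower bounds do not cover optimizers that inspect the gates or make other measurements. We do not know whether the iteration bound is sharp for $R\gg1$.

The constants have not been optimized, and we report no numerical experiments.

## Appendix A: Derivation of the pCANS Estimator

The functions $\ell_0,\ell_{\pm1}$ are the Lagrange basis of $\mathrm{span}\{1,\cos,\sin\}$ at the nodes $0,\pm\pi/2$. Put $\delta=\theta-c$. Interpolating in each variable gives
$$f(\theta)=\sum_\nu f\big(c+\tfrac\pi2\nu\big)\prod_j\ell_{\nu_j}(\delta_j).$$
Differentiating shows that (1) is unbiased.

For one coordinate,
$$\sum_\nu\frac{\ell_\nu(t)^2}{p_\nu}=\Big(1+\frac1d\Big)\big(\cos^2t+2d(1-\cos t)\big)\le\Big(1+\frac1d\Big)(1+dt^2),$$
$$\sum_\nu\frac{\ell_\nu'(t)^2}{p_\nu}=\Big(1+\frac1d\Big)(\sin^2t+d)\le d\Big(1+\frac1d\Big)(1+dt^2).$$
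Since $|Y|=B$ and the $\nu_j$ are independent,
$$\mathbb E\|g(\theta)\|^2\le B^2d^2(1+1/d)^d\prod_j(1+d\delta_j^2)\le B^2d^2\,\mathrm e^{1+d\|\delta\|^2}.$$
This proves Lemma 1. ∎

## Appendix B: Proof of Theorem 1

Write $\Delta(\theta)=f(\theta)-f^*$. One inequality controls both the error and the number of exits.

**Lemma 2.** *Suppose the inputs of a stage satisfy $m(k-1)\le w$, and every query is within distance $r$ of the center of its shot. Let $X$ be the number of exits. Then*
$$(w+n)\,\mathbb E\Delta(x_{\rm out})+\frac{\rho^2}{4\eta}\mathbb EX\le w\,\mathbb E\Delta(x_{\rm in})+\frac{\mathbb E\|x_{\rm in}-\theta^*\|^2}\eta+\frac{\eta nG^2}2 .$$

*Proof.* Consider a leg that starts from $(x,w,u)$ and ends with $(x^+,w+h,u^+)$. Let its iterates be $z_1=u,\dots,z_{h+1}$, its queries $y_s$, and its gradient estimates $g_s$. All the points lie in $\Omega$.

Since $z_s-\theta^*=(y_s-\theta^*)+(k-1)(y_s-x)$, convexity gives
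$$\langle\nabla f(y_s),z_s-\theta^*\rangle\ge k\Delta(y_s)-(k-1)\Delta(x).$$
We also have
$$(w+h)x^+=\big(w-h(k-1)\big)x+k\sum_{s=1}^hy_s .$$
The weight only increases during a stage, so these coefficients are nonnegative. They sum to $w+h$. Jensen's inequality therefore yields
$$(w+h)\Delta(x^+)-w\Delta(x)\le\sum_{s=1}^h\langle\nabla f(y_s),z_s-\theta^*\rangle.\tag{B1}$$

Projection does not increase the distance to $\theta^*$, so
$$\sum_{s=1}^h\langle g_s,z_s-\theta^*\rangle\le\frac{\|u-\theta^*\|^2-\|z_{h+1}-\theta^*\|^2}{2\eta}+\frac\eta2\sum_{s=1}^h\|g_s\|^2.$$
Because $u^+=(u+z_{h+1})/2$, the parallelogram law rewrites the right side as
$$\frac{\|u-\theta^*\|^2-\|u^+-\theta^*\|^2}\eta-\frac{\|z_{h+1}-u\|^2}{4\eta}+\frac\eta2\sum_{s=1}^h\|g_s\|^2.\tag{B2}$$
At an exit, the middle term is less than $-\rho^2/(4\eta)$.

Sum (B1) and (B2) over the legs. The stage has exactly $n$ steps. At each step, $z_s$, $y_s$ and the current center are determined by the shots already used. Given those shots, the next one has the law described in Section III. By Lemma 1, each term $\langle g_s-\nabla f(y_s),z_s-\theta^*\rangle$ has mean zero, and $\mathbb E\|g_s\|^2\le G^2$. Taking expectations proves the lemma. ∎

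**Error.** We show by induction that the input of stage $j$ satisfies $\mathbb E\Delta\le\epsilon_j$. This holds for $j=0$ because $|f|\le B$.

If it holds for $j$, Assumptions 2 and 4 give $\mathbb E\|x_{\rm in}-\theta^*\|^2\le R_j^2$. By (2), $n_j\ge18R_j^2G^2/\epsilon_j^2$. The right side of Lemma 2 is then at most
$$\frac{n_j\epsilon_j}3+\frac{n_j\epsilon_j}6+\frac{3R_j^2G^2}{\epsilon_j}\le\frac23n_j\epsilon_j.$$
Both terms on the left are nonnegative, and $w_j+n_j=4n_j/3$. Hence
$$\mathbb E\Delta(x_{\rm out})\le\epsilon_j/2,\qquad\mathbb EX_j\le16R_j^2/\rho_j^2.\tag{B3}$$
The final expected error is at most $\epsilon_J\le\epsilon$.

**Early stages.** Here (B3) gives $\mathbb EX_j\le16dR_j^2/k_j^2\le16k_j$. At most $3k_j$ legs have full length, and at most one other leg ends without an exit. In expectation, the stage therefore uses at most $20k_j$ iterations and $20k_jm_j\le7n_j$ shots.

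**Late stages.** Since $2R>r$, late stages have $R_j^2=2\epsilon_j/\mu\le2^{-(j-j_0)}r^2$ and $k_j=1$. By (B3),
$$\sum_{j\ge j_0}\mathbb EX_j\le16\cdot40^2\sum_{i\ge0}2^{-i/2}=O(1).$$
Cut the sequence of late queries after each exit, and also at the end of each stage that contains an exit. This gives at most $1+2\sum_{j\ge j_0}X_j$ pieces.

A piece contains at most three legs of any stage, because three full legs exhaust the stage. The queries of a leg lie within $\rho_j$ of its start. If the leg has no exit, so does the start of the next leg of that stage.

A piece continues into a new stage only if it contains the whole preceding stage. The new stage then starts at a convex combination of that stage's queries. Consequently, all queries in a piece lie within $3\sum_{j\ge j_0}\rho_j<r/2$ of its first query.

Each piece thus has diameter less than $r$, and the pool is replaced at most once during it. The late stages use $O(1)$ iterations and $O(\sum_{j\ge j_0}n_j)$ shots in expectation.

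**Totals.** Put $Q_j=R_j^2G^2/\epsilon_j^2$. The bounds $R\ge r$, $\mu\le dB$ and $\epsilon_j\le2B$ give $Q_j\ge\max\{1,dR_j^2\}$. Hence $n_j\le18Q_j+3k_j\le24Q_j$. The numbers $Q_j$ at least double at each stage, and $\epsilon_{J-1}>\epsilon$. Summing them gives the shot bound.

In early stages, $k_j\le2(dR_j^2)^{1/3}$. A stage with $R_j=2R$ has $\epsilon_j\ge\max\{\epsilon,2\mu R^2\}$. There are $O(\log(2+B/(\epsilon+\mu R^2)))$ such stages. After them, $R_j$ decreases geometrically. This gives the first iteration bound. Using $R_j^2\le2\epsilon_j/\mu$ in every stage instead gives
$$\mathbb E[K]\le O(1)+40\sum_{j\ge0}(4\kappa\,2^{-j})^{1/3}=O(\kappa^{1/3}).$$

**A single stage for $\mu=0$.** Put $p=\lceil dR^2\rceil$. Run one stage from $\theta_0$ with
$$k=1,\quad w=0,\quad\rho=r,\quad m=\Big\lceil\frac{3R^2G^2}{p\epsilon^2}\Big\rceil,\quad n=pm,\quad\eta=\frac R{G\sqrt n},$$
allocating shots as in an early stage. The right side of Lemma 2 is at most $\frac32RG\sqrt n$. Thus $\mathbb E\Delta(x_{\rm out})\le\epsilon$ and $\mathbb EX\le6dR^2$. It follows that $\mathbb E[K]\le8p$ and $\mathbb E[N]\le8n=O(R^2G^2/\epsilon^2)$. This case is a stochastic counterpart of the finite termination of exact ball steps [20]. ∎

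**Proof of Corollary 1.** We use the classical one-step estimator. Run pCANS with $\epsilon=n^{-2/3}$. This takes $O(n^{2/3})$ expected shots and gives $\theta_1=\theta^*+O_P(n^{-1/3})$.

Next take one iteration of $O(n^{2/3})$ shots at single and double parameter shifts of $\theta_1$. It gives $\hat H=H+O_P(n^{-1/3})$ and consistent estimates $\hat\sigma_i$. Here $H\succeq\mu I$ by Assumption 4.

In a last iteration, measure the parameter-shift gradient at $\theta_1$. Use $s_i$ shots for component $i$, where $s_i\propto\hat\sigma_i(\hat H^{-1})_{ii}^{1/2}$ and $\sum_is_i=n$ up to rounding. We normalize $\sigma_i$ so that $s_i$ shots, shared equally between the two shifts, give variance $\sigma_i^2/s_i$.

Let $\xi$ be the error of this gradient. The Newton step from $\theta_1$ satisfies
$$\hat\theta-\theta^*=-H^{-1}\xi+O_P(n^{-2/3}).$$
Hence $n\Delta(\hat\theta)=\frac n2\xi^\top H^{-1}\xi+o_P(1)$. Conditionally on the earlier data, the central limit theorem for bounded variables applies to $\sqrt n\,\xi$. The limit has independent components with variances $\lim n\sigma_i^2/s_i$, which gives the stated mean. ∎

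## Appendix C: Proof of Theorem 2

For $f(\theta)=\sum_{\omega\in\{0,\pm1\}^d}f_\omega e^{\mathrm i\langle\omega,\theta\rangle}$, call $\sum_\omega|f_\omega|$ its *coefficient norm*.

**Lemma 3.** *Every real $f$ with coefficient norm at most $1$ is the cost of a circuit as in Section II A, with one Pauli operator as its observable.*

*Proof.* Taking real parts and adding a zero term if needed, write
$$f=\sum_l\alpha_l\cos(\langle\omega_l,\theta\rangle+\phi_l),$$
where $(\alpha_l)$ is a probability vector. With fixed gates, prepare
$$\sum_l\sqrt{\alpha_l}\,|l\rangle\otimes\frac{|0\rangle+e^{\mathrm i\phi_l}|1\rangle}{\sqrt2}\otimes|0\rangle .$$
For each $j$, apply $e^{-\mathrm i\theta_jZ/2}$ to the middle qubit, conjugated by a fixed gate controlled on $l$. That gate is the identity if $\omega_{lj}=1$, is $X$ if $\omega_{lj}=-1$, and swaps the last two qubits if $\omega_{lj}=0$. The expectation of $X$ on the middle qubit is then $f(\theta)$. ∎

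Part (a) uses a chain of hidden directions with flat zones, following [21, 22]. The difficulty is to realize the chain by a circuit while keeping it convex on $\Omega$ and hidden on all of $\mathbb R^d$. We call a quantity *negligible* if it is uniformly $d^{-\omega(1)}$.

### 1. A band-limited ramp

Put $M=\lceil\log d\rceil$, $a=M^5$ and $\beta=1/(2M^4)$. Define the probability density
$$\chi(t)=c_0\Big(\frac{\sin\beta t}{\beta t}\Big)^{2M^2}.$$
Its Fourier transform is supported in $|p|\le M^{-2}$. The power is at least $2/3$ for $|\beta t|\le1/M$, so $c_0\le\frac38M^{-3}$. For complex $u$, both $|\sin u|$ and $|\sin u/u|$ are at most $\cosh(\operatorname{Im}u)$. Therefore
$$|\chi(z)|\le M^{-3}\min\{1,|\beta z|^{-2M^2}\}\qquad\text{for }|\operatorname{Im}z|\le M^3.\tag{C1}$$

Let $\psi(t)=(d-|t-a-d|)_+$, which equals $(t-a)_+$ for $t\le a+d$. Put $\varphi=\psi*\chi$. Since $\int\psi=d^2$,
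$$\varphi(z)=\int_{|p|\le M^{-2}}\hat\varphi(p)e^{\mathrm ipz}\,dp,\qquad\int|\hat\varphi|\le d^2.\tag{C2}$$
Thus $\varphi$ is entire, and $|\varphi|$, $|\varphi'|$ and $|\varphi''|$ are at most $d^2\exp(|\operatorname{Im}z|/M^2)$.

**Lemma 4.** *Let $d$ be large, let $t$ be real with $|t|\le d/2$, and let $\zeta$ be complex with $|\zeta|\le M^3$.*

*(i) $|\varphi'(t+\zeta)|\le3$ and $|\varphi(t+\zeta)-(t-a)_+|\le5M^4$.*

*(ii) If $t\le a/2$, then $\varphi(t+\zeta)$ is negligible.*

*(iii) If $|\zeta|\le M$, then $\varphi''(t+\zeta)=(1+\vartheta)\chi(t-a)$ up to a negligible error, for some complex $|\vartheta|\le1/10$.*

*Proof.* We have
$$\varphi''(z)=\chi(z-a)-2\chi(z-a-d)+\chi(z-a-2d).$$
At $z=t+\zeta$, (C1) bounds the first term by $M^{-3}$ and makes the other two negligible. On the real line, $|\varphi'|\le1$ and $|\varphi-\psi|\le\int|u|\chi(u)\,du\le4M^4+1$. Integrating from $t$ to $t+\zeta$ gives (i).

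For (ii), write $\varphi(t+\zeta)=\int\psi(u)\chi(t+\zeta-u)\,du$. On the support of $\psi$ we have $\beta|t+\zeta-u|\ge2$, so (C1) applies.

For (iii), first suppose $\beta|t-a|>3$. Then both $\chi(t-a)$ and $\chi(t-a+\zeta)$ are negligible. Otherwise, the logarithmic derivative of $\chi$ between these two points is $O(M^2\beta)=O(M^{-2})$, because $\sin u/u$ has no zero near $[-3,3]$. Their ratio is then $1+O(1/M)$. ∎

### 2. The hard circuits

Put
$$T=\big\lfloor(dR^2/(80a^2))^{1/3}\big\rfloor,\qquad\lambda=\frac{aT}{8R^2}.$$
For large $d$, the hypothesis of (a) gives $K<\lfloor T/2\rfloor$. Also $T\le d^{1/3}$ and $\lambda\le d$.

Draw $s_1,\dots,s_T$ independently and uniformly from $\{\pm1\}^d$. Put $s_0=0$ and $v_i=(s_{i-1}-s_i)/2$. Let $b_1=aT$ and $b_i=0$ for $i>1$. With $u_j=1-\cos\theta_j$, define the real functions
$$h_{i,q}(\theta)=\int\hat\varphi(p)e^{\mathrm ipb_i}\prod_{j=1}^d\big(1-qu_j+\mathrm ip\,v_{ij}\sin\theta_j\big)\,dp,$$
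$$h_i=\sum_{l=1}^M(-1)^{l+1}\binom Ml h_{i,\,l/(4M)},\qquad F=\sum_{i=1}^Th_i+\lambda\sum_{j=1}^du_j .$$
A positive $q$ suppresses $h_{i,q}$ far from the origin. The alternating sum cancels this suppression on $\Omega$.

Each factor in the product has Fourier coefficients $1-q$ and $(q\pm pv_{ij})/2$. For $1/(4M)\le q\le1/4$ and $|p|\le M^{-2}$, these are nonnegative and sum to one. The coefficient norm of $F$ is therefore at most $T2^Md^2+2\lambda d\le d^4$. By Lemma 3, $f=d^{-4}F$ is the cost of a circuit.

**A probabilistic representation.** Let $\xi_j=2e^{\mathrm i\alpha_j}$ be independent, where $\alpha_j$ has density $(1+\cos\alpha)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb E\xi_j=1$ and $\mathbb E\xi_j^l=0$ for $l\ge2$. Hence $\mathbb Ee^{z\xi_j}=1+z$ for all complex $z$.

For $0\le q\le1/4$, put $x_j^{(q)}=\sin\theta_j/(1-qu_j)$. Then (C2) gives
$$h_{i,q}(\theta)=\prod_j(1-qu_j)\;\mathbb E_\xi\,\varphi(t+\zeta),\tag{C3}$$
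where
$$t=b_i+\langle v_i,x^{(q)}\rangle,\qquad\zeta=\sum_jv_{ij}x_j^{(q)}(\xi_j-1).$$

By Hoeffding's inequality, the event $|\zeta|>M$ has negligible probability if $\|x^{(q)}\|\le1$. The event $|\zeta|>M^3$ has negligible probability if $\|x^{(q)}\|^2\le8M^3$. In both cases $\mathbb E\exp(2|\zeta|/M^2)=O(1)$. By Cauchy–Schwarz and the bounds after (C2), these events contribute negligibly to the expectations of $|\varphi|$, $|\varphi'|$ and $|\varphi''|$ at $t+\zeta$.

**Removing $q$ on $\Omega$.** Fix $\varrho>1$. Let $q$ be complex with $|q|\le\varrho+1$, and let $\theta\in\mathbb C^d$ be within $d^{-1/2}$ of the real unit ball. The sums $\sum_j|u_j|$, $\sum_j|\sin\theta_j|^2$ and $\sum_j|\operatorname{Im}\sin\theta_j|$ are all $O(1)$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ then gives $|h_{i,q}(\theta)|\le C_\varrho d^2$.

Up to sign, $h_i-h_{i,0}$ is the $M$th finite difference in $q$ with step $1/(4M)$. Cauchy's estimate bounds it by
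$$(4M)^{-M}M!\,\varrho^{-M}C_\varrho d^2\le C_\varrho d^{\,2-\log\varrho}.$$
Cauchy's estimate in $\theta$ costs a further factor of at most $2d$ for two derivatives. Since $\varrho$ is arbitrary, $h_i-h_{i,0}$ and its Hessian are negligible on $\Omega$.

**Strong convexity.** Take $\theta\in\Omega$ and $q=0$ in (C3). Then $\|x^{(0)}\|\le1$ and $|t|\le aT+\sqrt d\le d/2$. The second derivative of $h_{i,0}$ along a real unit vector $y$ is
$$\mathbb E\big[\varphi''(t+\zeta)W^2\big]-\mathbb E\Big[\varphi'(t+\zeta)\sum_jv_{ij}\xi_jy_j^2\sin\theta_j\Big],\qquad W=\sum_jv_{ij}\xi_jy_j\cos\theta_j .$$
The second expectation is $O(1)$ by Lemma 4(i).

For the first, we have $|W|\le2\sqrt d$. The $\operatorname{Im}\xi_j$ are independent and centered, so $\mathbb E(\operatorname{Im}W)^2\le4$. For $|\vartheta|\le1/10$,
$$\operatorname{Re}\big[(1+\vartheta)W^2\big]\ge-1.1(\operatorname{Im}W)^2 .$$
By Lemma 4(iii) and $0\le\chi\le1$, the real part of the first expectation is at least $-O(1)$.

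On $\Omega$ we have $\cos\theta_j\ge1/2$, and $\lambda\ge aT/8$. Hence
$$\nabla^2F\succeq\big(aT/16-O(T)\big)I\succeq I .$$
So $f$ is $d^{-4}$-strongly convex on $\Omega$ for every choice of the signs.

**Values on $\Omega$.** Put $z_0=aT$ and $z_i=\frac12\sum_js_{ij}\sin\theta_j$ for $i\ge1$. Equation (C3) and Lemma 4(i) give
$$F(\theta)=\sum_{i=1}^T(z_{i-1}-z_i-a)_++\lambda\sum_ju_j+O(TM^4).\tag{C4}$$
The error term is $o(aT)$.

Consider $\theta^\circ=\frac{2a}d\sum_i(T-i)s_i$. We have $\mathbb E\|\theta^\circ\|^2\le4a^2T^3/(3d)\le R^2/60$. Thus $\|\theta^\circ\|\le R/2$ with probability at least $14/15$.

Given $s_i$, the difference $\frac12\langle s_i,\theta^\circ\rangle-a(T-i)$ is a Rademacher sum of variance at most one. Except with negligible probability, all these differences are at most $M$ in absolute value. When $\|\theta^\circ\|\le1$, replacing each $\theta_j^\circ$ by its sine changes them by at most $\sum_j|\theta_j^\circ|^3\le1$.

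Let $\mathcal E$ be the intersection of these events. It has probability at least $0.9$. On $\mathcal E$ we have $z_{i-1}-z_i=a+O(M)$ at $\theta^\circ$, so
$$\min_\Omega F\le F(\theta^\circ)\le aT/64+o(aT).\tag{C5}$$
On the boundary of $\Omega$ we have $\sum_ju_j\ge0.45R^2$, so (C4) gives $F\ge0.056\,aT-o(aT)$. The minimizer is therefore interior on $\mathcal E$.

### 3. One direction per iteration

Let $F^{(l)}$ be $F$ with the terms $h_i$, $i>l$, deleted. It depends only on $s_1,\dots,s_l$, and $|F^{(l)}|\le d^4$.

Fix $l\ge1$ and a point $\theta\in\mathbb R^d$ independent of $s_l,\dots,s_T$. We claim that $F(\theta)-F^{(l)}(\theta)$ is negligible, except with negligible probability. Since $T2^M$ is polynomial in $d$, it suffices to treat each $h_{i,q}$ that occurs with $i>l$.

*Case $\sum_ju_j>M^3$.* Using $|p|\le q\le1/4$, $u_j\le2$ and $\sin^2\theta_j\le2u_j$, we get
$$|1-qu_j+\mathrm ipv_{ij}\sin\theta_j|^2\le1-2qu_j+4q^2u_j\le1-qu_j .$$
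Hence $|h_{i,q}(\theta)|\le d^2e^{-M^2/8}$, which is negligible.

*Case $\sum_ju_j\le M^3$.* Here $\|x^{(q)}\|^2\le8M^3$. For $i>l$ we have $b_i=0$, and both $s_{i-1}$ and $s_i$ are independent of $\theta$. By Hoeffding's inequality, $|t|\le M^3$ in (C3) except with negligible probability. Lemma 4(ii) now proves the claim.

Simulate the optimizer by answering iteration $l$ with $\pm1$ outcomes of mean $d^{-4}F^{(l)}$. The settings chosen in iteration $l$ are then independent of $s_l,\dots,s_T$. Couple the simulation to the true run by using the same internal randomness and the same uniform variable for each outcome. By the claim and a union bound over $d^A$ shots, the two runs agree except with negligible probability.

Put $i=\lfloor T/2\rfloor>K$. The simulated output is independent of $s_i$, so it has $|z_i|\le M$ except with negligible probability. Keeping the first $i$ terms of (C4) gives
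$$F(\hat\theta)\ge z_0-z_i-ia-o(aT)\ge aT/2-o(aT).$$
On $\mathcal E$, comparison with (C5) yields $F(\hat\theta)-\min_\Omega F>1$. By averaging, there is a fixed choice of signs in $\mathcal E$ for which this holds with probability at least $0.9$. This proves part (a).

### 4. The shot bound

Part (b) uses Assouad's method. Put $\tau^2=6\epsilon/(\mu d)$, so that $\tau\sqrt d\le R\le1/4$. For $s\in\{\pm1\}^d$, let
$$f_s(\theta)=-2\mu\prod_j\cos y_j,\qquad y=\theta-\tau s .$$
Its coefficient norm is $2\mu\le1/2$, so it is the cost of a circuit. Its minimizer on $\Omega$ is $\tau s$.

On $\Omega$ we have $\|y\|\le1/2$. With $t_j=\tan y_j$, this gives $\prod_j\cos y_j\ge7/8$ and $\|t\|^2\le0.3$. Hence
$$\nabla^2f_s=2\mu\prod_j\cos y_j\,\big(I+\operatorname{diag}(t_j^2)-tt^\top\big)\succeq\mu I .$$

Let $s^{(j)}$ be $s$ with its $j$th sign reversed. At any $\theta\in\mathbb R^d$,
$$\sum_j(f_s-f_{s^{(j)}})^2\le16\mu^2\tau^2\sum_j\sin^2\theta_j\prod_{l\ne j}\cos^2y_l\le16\mu^2\tau^2(2+2d\tau^2)\le34\mu^2\tau^2 .$$
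Here we used $\sin^2\theta_j\le2\sin^2y_j+2\tau^2$ and $\sum_j\sin^2y_j\prod_{l\ne j}\cos^2y_l\le1$.

For two $\pm1$ variables with means in $[-\frac12,\frac12]$, the relative entropy is at most $4/3$ times the squared difference of the means. Let $P_s$ be the law of the optimizer's transcript under $f_s$. The chain rule gives
$$\frac1d\sum_jD(P_s\|P_{s^{(j)}})\le\frac{46\mu^2\tau^2}d\,\mathbb E_s[N]=\frac{276\mu\epsilon}{d^2}\,\mathbb E_s[N].$$

Suppose $\mathbb E_s[N]<d^2/(2500\mu\epsilon)$ for every $s$. The average divergence is then below $1/8$. By Pinsker's inequality, the average total variation distance is below $1/4$.

For uniform $s$ and $j$, the event $s_j\hat\theta_j\le0$ therefore has probability at least $3/8$. By strong convexity, the average error is at least
$$\frac\mu2\cdot\frac38\,d\tau^2=\frac98\epsilon .$$
This contradicts the assumed accuracy and proves part (b). ∎
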